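\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\Ball}{\mathbb B}

\title{Slow modes of the Metropolis algorithm for unimodal targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Discretize a density on $[0,1]^n$ with mesh-size $1/N$ and run the nearest neighbor Metropolis chain. Assume that the density has convex superlevel sets, so that it has no valley, and that the partial derivatives of its logarithm are bounded by $N$. We ask how many eigenvalues can lie well below $1/N^2$, the order of the spectral gap of a flat target. For each fixed $n\ge2$, the largest possible number is
$$\kappa_n\log\log N+\log^*N+O(1),\qquad \kappa_n=\sum_{m=3}^n\frac1{\log\frac m{m-2}},$$
where $\log^*$ is the iterated logarithm. In dimension $2$, the worst possible $k$-th relaxation time is of order $N^2\log\cdots\log N$, with $k$ logarithms. In dimension $3$, it is $N^{2+2/(3^k-1)}$ up to logarithmic factors.
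\end{abstract}

\maketitle

\section{Introduction}

The article \cite{SU} of Saloff-Coste and Uluatam estimates the spectral gap of Metropolis chains that approximate a density on a cube. Two of its families of examples are our starting point. In the first, the superlevel sets of the density are roughly convex and its maximum is comparable to its mean. The gap is then at least of order $1/N^2$ \cite[Proposition 3.3]{SU}. In the second, a valley cuts the square in two and the gap can be much smaller. The closing section of \cite{SU} indicates that the valley produces a single small eigenvalue, the next one being of order $1/N^2$, and relates this to the quasi-stationary behavior of the chain. In this work we keep the convexity, drop the bound on the maximum, and count the small eigenvalues. How many slow modes can a target without any valley have?

In dimension one it has none \cite[Proposition 6.3]{What}. In higher dimension, it is well known that a unimodal target can have a bottleneck. Chandrasekaran, Deshpande and Vempala \cite{CDV} identify how much concavity is needed for a Cheeger inequality, and \cite{BMNW} gives unimodal posteriors on which local chains are slow. Johndrow and Smith \cite{JS} prove a positive result for continuous state space, with a bound that involves the maximum of the density. These works concern the first eigenvalue or the mixing time. Higher eigenvalues matter as well: Koehler, Lee and Vuong \cite{KLV} show that their location governs how many stationary samples suffice to initialize a slow chain. We know of no earlier estimate of the number of small eigenvalues for unimodal targets.

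Two of our tools are borrowed. Dyda and Kassmann \cite{DK} prove Poincar\'e inequalities for radially decreasing weights by summing over level sets. The fact that a mixture of $k$ measures with good spectral gaps has fewer than $k$ small nonzero eigenvalues appears in \cite{GLR,KLV}. What has to be found here is how many such measures are needed when the level sets are arbitrary nested convex bodies.

\subsection{Set-up}
Fix $n\ge2$ and $\epsilon\in(0,1]$. For $A\ge1$, let $\mathcal Q_{n,\epsilon}(A)$ be the class of positive $C^1$ functions $f$ on $[0,1]^n$ such that
\begin{equation}\label{C1}
|\partial_i\log f|\le A,\qquad 1\le i\le n,
\end{equation}
\begin{equation}\label{C2}
f((1-t)x+ty)\ge\epsilon\min\{f(x),f(y)\},\qquad x,y\in[0,1]^n,\ t\in[0,1].
\end{equation}
These are the first two of the three hypotheses of \cite[Proposition 3.3]{SU}. For $\epsilon=1$, (\ref{C2}) says that the superlevel sets of $f$ are convex.

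The letters $c,C$ denote positive constants that depend only on $n,\epsilon$ and may change from line to line. The same dependence is allowed in $\asymp$, in $O(1)$ and in the word ``large''. We write $\log^{(k)}$ and $\exp^{(k)}$ for $k$-fold iterates, and $\log^*x$ for the least $k\ge0$ with $\log^{(k)}x\le1$. Finally, $|E|$ is the volume of $E$, $u_E$ is the mean of $u$ over $E$, and $\Ball(a)$ is the closed ball of radius $a$ about the origin.

\subsection{The Metropolis chain and its slow modes}
Let $N\ge A$ be an integer. On $B_N=\{1,\dots,N\}^n$, set
$$F_N(\mathbf k)=f\left(\tfrac{k_1-1/2}N,\dots,\tfrac{k_n-1/2}N\right),\qquad
M(\mathbf k,\mathbf l)=\frac1{2n}\min\left\{1,\frac{F_N(\mathbf l)}{F_N(\mathbf k)}\right\}$$
for grid neighbors $\mathbf k\sim\mathbf l$, with the remaining mass of $M(\mathbf k,\cdot)$ placed at $\mathbf k$. This kernel is reversible for the probability measure $\pi$ proportional to $F_N$. Let $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $I-M$. The number of modes that are slower than the flat time $N^2$ by a factor $T$ is
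$$\mathcal N(f,N,T)=\#\left\{k\ge1:\lambda_k<\frac1{TN^2}\right\}.$$
Set
$$q_m=\frac m{m-2},\qquad\kappa_n=\sum_{m=3}^n\frac1{\log q_m},\qquad
\Phi(A,T)=\kappa_n\log\frac{\log A}{\log T}+\log^*A-\log^*T.$$
Thus $\kappa_2=0$, $\kappa_3=1/\log3$ and $\kappa_4=1/\log3+1/\log2$.

\begin{thm}\label{main}
There is $T_0=T_0(n,\epsilon)$ such that, uniformly over $T_0\le T\le A\le N$,
$$\max_{f\in\mathcal Q_{n,\epsilon}(A)}\mathcal N(f,N,T)=\Phi(A,T)+O(1).$$
The lower-bound is achieved by targets with convex superlevel sets.
\end{thm}

The formula of the abstract is the case $A=N$ with $T$ fixed. Section \ref{sec-tech} turns the upper-bound into a problem about chains of convex bodies, and Section \ref{sec-ex} constructs the examples. Section \ref{sec-low} estimates each $\lambda_k$ in dimensions $2$ and $3$. The theorem is proved in Section \ref{sec-count}.

\section{The level set technique for eigenvalue lower-bounds}\label{sec-tech}

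We use two classical results. For a convex body $K$ of diameter $D$ and $u\in H^1(K)$, the Payne--Weinberger inequality \cite{PW,Beb} gives
\begin{equation}\label{PW}
\int_K|u-u_K|^2\le CD^2\int_K|\nabla u|^2.
\end{equation}
By John's theorem \cite{John}, every convex body in $\mathbb R^n$ contains an ellipsoid whose dilate by the factor $n$ about its center contains the body.

\subsection{From the grid to the cube}
Let $0=\nu_0<\nu_1\le\cdots$ be the min-max values of $\int|\nabla u|^2f\big/\int u^2f$ on $H^1([0,1]^n)$.

\begin{lem}\label{transfer}
Assume (\ref{C1}) and $N\ge\max\{A,2\}$. Then $\nu_k\le CN^2\lambda_k$ for all $k<N^n$. If $\nu_k\le cN^2$, then $k<N^n$ and $N^2\lambda_k\le C\nu_k$.
\end{lem}

\begin{proof}
The function $f$ varies by a bounded factor on each cube of side $3/N$. Up to a bounded factor, the Rayleigh quotient of $v:B_N\to\mathbb R$ for $I-M$ is $\mathcal D(v)/\sum v^2F_N$, where
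$\mathcal D(v)=\sum_{\mathbf k\sim\mathbf l}|v(\mathbf k)-v(\mathbf l)|^2F_N(\mathbf k)$.

Interpolate $v$ multilinearly between the centers of the cells. Extend the result to $[0,1]^n$ by composing with the nearest point projection onto the convex hull of the centers. Comparing cell by cell, the function $\tilde v$ so obtained satisfies
$$\int\tilde v^2f\ge cN^{-n}\sum v^2F_N,\qquad\int|\nabla\tilde v|^2f\le CN^{2-n}\mathcal D(v).$$
The min-max principle gives the first assertion.

Conversely, let $\bar u$ be equal on each cell to the mean of $u$ over that cell. Applying (\ref{PW}) to cells and to unions of two adjacent cells gives
$$\int|u-\bar u|^2f\le CN^{-2}\int|\nabla u|^2f,\qquad \mathcal D(\bar u)\le CN^{n-2}\int|\nabla u|^2f.$$
If $\nu_k\le cN^2$, then $\int\bar u^2f\ge\frac14\int u^2f$ on the span of the first $k+1$ eigenfunctions. So $u\mapsto\bar u$ is injective on that span, and min-max gives the second assertion.
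\end{proof}

\subsection{Two nested convex bodies}
For $0<\theta\le1$, set
$$\omega_1(\theta)=1,\qquad\omega_2(\theta)=1+\log(1/\theta),\qquad\omega_m(\theta)=\theta^{2-m}\quad(m\ge3).$$

\begin{lem}\label{dilate}
Let $m\le n$, and let $\Omega\subset\mathbb R^m$ be a convex body with $0\in\Omega\subset\Ball(h)$. Let $0<a\le h$, $\theta=a/h$ and $\Omega'=\Omega\cap\Ball(a)$. If $S\subset\Omega'$ and $|S|\ge4^{-n}|\Omega'|$, then $|S|\ge4^{-n}\theta^m|\Omega|$ and
$$|u_S-u_\Omega|^2\le\frac{Ch^2\omega_m(\theta)}{|\Omega|}\int_\Omega|\nabla u|^2.$$
\end{lem}

\begin{proof}
The volume bound holds because $\theta\Omega\subset\Omega'$. For $E=S$ or $E=\theta\Omega$, (\ref{PW}) gives
$$|u_E-u_{\Omega'}|^2\le\frac1{|E|}\int_{\Omega'}|u-u_{\Omega'}|^2\le\frac{Ch^2\theta^{2-m}}{|\Omega|}\int_\Omega|\nabla u|^2.$$
It remains to compare $u_{\theta\Omega}$ with $u_\Omega$. We may take $u$ smooth. Integrating along the straight path from $\theta y$ to $y$ and averaging over $y\in\Omega$, we get
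$$|u_\Omega-u_{\theta\Omega}|\le\frac h{|\Omega|}\int_\Omega|\nabla u|\,\psi,\qquad\psi=\int_\theta^1s^{-m}\mathbf 1_{s\Omega}\,ds.$$
The sets $s\Omega$ are nested, so
$$\int\psi^2=2|\Omega|\iint_{\theta<s<t<1}t^{-m}\,ds\,dt\le2|\Omega|\int_\theta^1t^{1-m}dt\le2|\Omega|\,\omega_m(\theta).$$
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

For a convex body $K\subset\mathbb R^n$, let $r_i(K)$ be the largest radius of an $i$-dimensional Euclidean ball contained in $K$. These radii are monotone under inclusion. They satisfy $r_1\ge\dots\ge r_n$, and $2r_1$ is the diameter. Given convex bodies $K'\subset K$, set
\begin{equation}\label{bh}
m_i=n-i+1,\quad b_i=r_i(K'),\quad h_1=r_1(K),\quad h_i=\min\{r_i(K),b_{i-1}\}\ \ (i\ge2).
\end{equation}
Then $h_1\ge b_1\ge h_2\ge b_2\ge\cdots$. Define
$$\Theta(K',K)=\max_{1\le i\le n-1}\left\{h_i^2\,\omega_{m_i}(b_i/h_i)\prod_{l<i}(h_l/b_l)^{m_l}\right\}.$$

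\begin{prop}\label{two}
Every convex body $K'$ contains a box $Q$, depending only on $K'$, such that for every convex body $K\supset K'$ and every $u\in H^1(K)$,
$$\int_K|u-u_Q|^2\le C\,\Theta(K',K)\int_K|\nabla u|^2.$$
\end{prop}

The box plays the part of the distinguished subset in the path technique of \cite[Proposition 2.1]{SU}. It is essential that it does not depend on $K$.

\begin{proof}
Choose orthonormal coordinates in which the John ellipsoid of $K'$ is centered at $0$ and has semi-axes $a_1\ge\dots\ge a_n$ along $e_1,\dots,e_n$. The $i$-th radius of this ellipsoid is $a_i$, so $a_i\le b_i\le na_i$. Let $H_i=\operatorname{span}(e_i,\dots,e_n)$ and $H_{n+1}=\{0\}$, and set
$$G_1=K,\qquad G_i=K\cap H_i\cap\Ball(a_{i-1})\quad(2\le i\le n+1).$$

First, $G_i\subset\Ball(3h_i)$ for $i\le n$. This is clear for $i=1$. If $i\ge2$ and $y\in G_i$, then $|y|\le a_{i-1}\le b_{i-1}$. Moreover, $K$ contains $y$ and the centered ball of radius $|y|$ in $H_i^\perp$. The convex hull of these contains an $i$-dimensional ball of radius $|y|/3$, so $|y|\le3r_i(K)$.

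Next, the convex set $G_i'=G_i\cap\Ball(a_i)$ contains $[-a_i,a_i]e_i$, and $G_i'\cap H_{i+1}=G_{i+1}$. If $(y_i,y')\in G_i'$, its midpoint with $-y_ie_i$ shows that $y'/2\in G_{i+1}$. Hence
\begin{equation}\label{sandwich}
\tfrac12\big([-a_i,a_i]\times G_{i+1}\big)\subset G_i'\subset[-a_i,a_i]\times2G_{i+1}.
\end{equation}

Set $J_i=[-2^{-i}a_i,2^{-i}a_i]$, $\Omega_i=2^{1-i}G_i$ and
$$S_i=J_1\times\dots\times J_i\times\Omega_{i+1},\qquad0\le i\le n.$$
Then $S_0=K$, and $Q=S_n=J_1\times\dots\times J_n\subset K'$ depends only on $K'$. By (\ref{sandwich}), Lemma \ref{dilate} applies in $H_i$ with
$$\Omega=\Omega_i,\quad S=J_i\times\Omega_{i+1},\quad a=2^{1-i}a_i,\quad h=3\cdot2^{1-i}h_i.$$
Here $\theta\asymp b_i/h_i$. We apply the lemma to the average of $u$ over the first $i-1$ variables in $J_1\times\dots\times J_{i-1}$. This gives $S_i\subset S_{i-1}$, $|S_i|\ge c(b_i/h_i)^{m_i}|S_{i-1}|$ and
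\begin{align*}
|u_{S_i}-u_{S_{i-1}}|^2&\le\frac{Ch_i^2\omega_{m_i}(b_i/h_i)}{|S_{i-1}|}\int_{S_{i-1}}|\nabla u|^2\\
&\le Ch_i^2\omega_{m_i}(b_i/h_i)\prod_{l<i}(h_l/b_l)^{m_l}\,\frac1{|K|}\int_K|\nabla u|^2.
\end{align*}
The coefficient for $i=n$ is at most the one for $i=n-1$, because $h_n\le b_{n-1}$. Summing over $i$ gives $|K|\,|u_K-u_Q|^2\le C\Theta\int_K|\nabla u|^2$. Since $h_1^2\le\Theta$, (\ref{PW}) completes the proof.
\end{proof}

\subsection{Chains of level sets}
Given $A$, call a sequence of convex bodies $L_0\subset\dots\subset L_k\subset[0,1]^n$ a \emph{$T$-chain of length $k$} if
$$r_n(L_0)\ge\frac1{4nA}\qquad\mbox{and}\qquad\Theta(L_{p-1},L_p)>T\quad(1\le p\le k).$$

\begin{prop}\label{chain}
Let $T\ge n$ and $k\ge1$. If there is no $T$-chain of length $k$, then $\nu_k\ge c/T$ for every $f\in\mathcal Q_{n,\epsilon}(A)$.
\end{prop}

\begin{proof}
Normalize $\max f=1$. For $j\ge1$, let $K_j$ be the convex hull of $\{f\ge2^{-j}\}$. By Carath\'eodory's theorem and $n$ applications of (\ref{C2}), $f\ge\epsilon^n2^{-j}$ on $K_j$. It follows that
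\begin{equation}\label{layer}
f\le\sum_{j\ge1}2^{-j}\mathbf 1_{K_j}\le2\epsilon^{-n}f.
\end{equation}
By (\ref{C1}), $K_1$ contains a cube of side $(\log2)/(nA)$, so $r_n(K_1)\ge1/(4nA)$.

Let $j_0=1$. Given $j_p$, let $j_{p+1}$ be the first $j>j_p$ with $\Theta(K_{j_p},K_j)>T$, or $+\infty$ if there is none. The sets $K_{j_p}$ form a $T$-chain, so at most $k$ of the indices $j_p$ are finite. Let $Q_p$ be the box that Proposition \ref{two} attaches to $K_{j_p}$, and suppose that $u_{Q_p}=0$ for each of these boxes. Note that $\Theta(K_j,K_j)=r_1(K_j)^2\le T$. Thus, whenever $j_p\le j<j_{p+1}$,
$$\int_{K_j}u^2=\int_{K_j}|u-u_{Q_p}|^2\le CT\int_{K_j}|\nabla u|^2.$$
Multiply by $2^{-j}$, sum over $j$ and use (\ref{layer}). We obtain $\int u^2f\le CT\int|\nabla u|^2f$ on a subspace of codimension at most $k$.
\end{proof}

\section{A family of examples}\label{sec-ex}

Our examples are stacks of terraces, each narrower than the previous one in $m$ directions. The new width is tuned so that the exchange between the two terraces takes time at least of order $TN^2$. For $0<\theta\le1$, set
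$$\Psi_2(\theta)=\theta e^{-T/\theta^2},\qquad\Psi_m(\theta)=(\theta^m/T)^{1/(m-2)}\quad(3\le m\le n).$$
For $T\ge1$, we have $\Psi_m(\theta)\le T^{-1/n}\theta$. The iterates satisfy
\begin{equation}\label{iter}
\Psi_m^{(k)}(1)=T^{-(q_m^k-1)/2}\quad(m\ge3),\qquad\Psi_2^{(k)}(1)\ge\big(\exp^{(k)}(4T)\big)^{-1/2}.
\end{equation}
Indeed, $\Psi_m$ multiplies $\log(\sqrt T/\theta)$ by $q_m$, and $\Psi_2$ replaces $w=4T/\theta^2$ by $we^{w/2}\le e^w$.

\begin{prop}\label{examples}
There is $C_0=C_0(n)$ with the following property. Let $A\ge C_0$ and $C_0\le T\le A^n$. Let $k_2,\dots,k_n\ge0$ be integers with sum $k\ge1$ such that
\begin{equation}\label{budget}
\prod_{m=2}^n\Psi_m^{(k_m)}(1)\ge C_0\frac{\log A}A.
\end{equation}
Then some $f\in\mathcal Q_{n,1}(A)$ has $\nu_k\le C/T$.
\end{prop}

\begin{proof}
\emph{Choice of terraces.} For $\vartheta\in(0,1]^n$, and with the convention $y_0=1$, let
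$$\Delta(\vartheta)=\{y:0\le y_l\le\vartheta_ly_{l-1},\ 1\le l\le n\}.$$
This is the image of $\{1\ge y_1\ge\dots\ge y_n\ge0\}$ under the diagonal map with entries $\vartheta_1\cdots\vartheta_l$. In particular, $r_n(\Delta(\vartheta))\ge c\,\vartheta_1\cdots\vartheta_n$. If $\vartheta_l=1$ for all $l<j$, then for $y$ uniform in $\Delta(\vartheta)$, the variable $y_j/\vartheta_j$ has the law of the $j$-th largest of $n$ independent uniform variables. In that case,
\begin{equation}\label{order}
|\Delta(\vartheta)\cap\{y_j\le t\}|\le2^n(t/\vartheta_j)^{n-j+1}|\Delta(\vartheta)|.
\end{equation}

Start from $\vartheta=(1,\dots,1)$. Apply $\Psi_2$ to the coordinate $\vartheta_{n-1}$ a total of $k_2$ times, then $\Psi_3$ to $\vartheta_{n-2}$ a total of $k_3$ times, and so on, ending with $\Psi_n$ and $\vartheta_1$. This produces simplices $\Delta_0\supset\dots\supset\Delta_k$. Say that step $p$ changes the coordinate of index $j_p$ from $\theta_p$ to $\theta_p'$, and set $\bar\theta_p=\sqrt{\theta_p\theta_p'}$. Because of the order of the steps, every $\Delta_{p'}$ with $p'<p$ has $\vartheta_l=1$ for $l<j_p$, and $\vartheta_{j_p}\ge\theta_p$. So (\ref{order}) applies to it with $j=j_p$.

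\smallskip
\emph{Choice of density.} Set $\sigma_{-1}=A^{-n-2}$ and, for $0\le p\le k$,
$$\sigma_p=\frac{2^p}{|\Delta_p|},\qquad\delta_p=\frac2A\log\frac{\sigma_p}{\sigma_{p-1}},\qquad d_p=\sum_{p'>p}\delta_{p'}.$$
Let $d=d_{-1}=\delta_0+\dots+\delta_k$. Each step at least halves the volume, so $2^k\le|\Delta_k|^{-1}\le A^n$. Hence $d\le(6n+4)(\log A)/A$. For $C_0$ large, (\ref{budget}) now gives
\begin{equation}\label{d}
1/A\le d\le r_n(\Delta_k)\le\theta_p'\qquad(1\le p\le k).
\end{equation}
Fix a non-increasing $C^1$ function $\chi$ with $\chi=1$ on $(-\infty,0]$, $\chi=0$ on $[1,\infty)$ and $|\chi'|\le2$. Define
$$\log f(y)=\log\sigma_{-1}+\sum_{p=0}^k\chi\left(\frac{\operatorname{dist}(y,\Delta_p)-d_p}{\delta_p}\right)\log\frac{\sigma_p}{\sigma_{p-1}}.$$
The $p$-th term varies only where $d_p<\operatorname{dist}(y,\Delta_p)<d_{p-1}$. There, $\chi$ equals $1$ in the earlier terms and $0$ in the later ones. So $f$ is $C^1$ and $|\nabla\log f|\le A$. Each nontrivial superlevel set is the intersection of the cube with some $\Delta_p+\Ball(t)$. Thus $f\in\mathcal Q_{n,1}(A)$. Since $\sigma_p\ge2\sigma_{p-1}$, we also have
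\begin{equation}\label{fbounds}
\frac12\sum_{p=0}^k\sigma_p\mathbf 1_{\Delta_p}\le f\le\sigma_{-1}+\sum_{p=0}^k\sigma_p\mathbf 1_{\Delta_p+\Ball(d)}.
\end{equation}

\smallskip
\emph{Choice of test functions.} Fix $1\le p\le k$, drop the index $p$ from $j_p,\theta_p,\theta_p',\bar\theta_p$, and let $m=n-j+1$. For $C_0$ large, $\bar\theta\ge4\theta'$, and the definition of $\Psi_m$ gives
$$I:=\int_{2\theta'}^{\bar\theta}t^{1-m}dt\asymp T\theta^{-m}.$$
Let $u_p(y)=\varphi(y_j)$, where $\varphi=1$ up to $2\theta'$, $\varphi=0$ beyond $\bar\theta$, and $\varphi'(t)=-t^{1-m}/I$ in between. By (\ref{d}), $|\nabla u_p|\le C/\theta'\le CA$, and $u_p=1$ on $\Delta_{p'}+\Ball(d)$ for $p'\ge p$.

Now let $p'<p$ and $t\ge\theta'$. The convex set $X=\Delta_{p'}\cap\{y_j\le2t\}$ contains $\Delta_k$, hence a ball of radius $d$. By (\ref{d}) and (\ref{order}),
$$|(\Delta_{p'}+\Ball(d))\cap\{y_j\le t\}|\le|X+\Ball(d)|\le2^n|X|\le C(t/\theta)^m|\Delta_{p'}|.$$
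Splitting $[2\theta',\bar\theta]$ into dyadic intervals, we get
$$\int_{\Delta_{p'}+\Ball(d)}|\nabla u_p|^2\le\frac{C|\Delta_{p'}|}{\theta^mI^2}\sum_{t=2^i\theta'\in[2\theta',\bar\theta]}t^{2-m}\le\frac{C|\Delta_{p'}|}{\theta^mI}\le\frac{C|\Delta_{p'}|}T.$$
With (\ref{fbounds}) and $T\le A^n$, this yields $\int|\nabla u_p|^2f\le C2^p/T$.

\smallskip
\emph{The Rayleigh quotient.} For real $U_0,\dots,U_k$, let $u=U_0+\sum_{p=1}^k(U_p-U_{p-1})u_p$. Any two of the gradients $\nabla u_p$ have disjoint supports or point along different axes. Therefore
$$\int|\nabla u|^2f\le\frac CT\sum_{p=1}^k2^p(U_p-U_{p-1})^2\le\frac CT\sum_{p=0}^k2^pU_p^2.$$
On $\Delta_p$, we have $u=U_p$ outside the sets $\{y_{j_{p'}}<\bar\theta_{p'}\}$, $p'>p$. By (\ref{order}), each of these fills a fraction at most $2^n\theta'_{p'}/\theta_{p'}\le2^nT^{-1/n}$ of $\Delta_p$. Those that involve the same coordinate are nested, so their union fills a fraction at most $n2^nT^{-1/n}\le1/2$. By (\ref{fbounds}),
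$$\int u^2f\ge\frac14\sum_{p=0}^k2^pU_p^2.$$
These functions $u$ thus form a space of dimension $k+1$ on which the Rayleigh quotient is at most $C/T$.
\end{proof}

\section{Individual eigenvalues in dimensions 2 and 3}\label{sec-low}

In these two dimensions, it is enough to follow the diameters of the level sets.

\begin{prop}\label{dim2}
Let $n=2$. Uniformly over $k\ge1$ and $N\ge A$ such that $\log^{(k)}A$ is large enough,
$$\inf_{f\in\mathcal Q_{2,\epsilon}(A)}\lambda_k\asymp\frac1{N^2\log^{(k)}A}.$$
\end{prop}

\begin{proof}[Proof of the upper-bound]
Take $k_2=k$ and $T=\frac14\log^{(k)}A$. By (\ref{iter}), the product in (\ref{budget}) is at least $A^{-1/2}$. Apply Proposition \ref{examples} and Lemma \ref{transfer}.
\end{proof}

\begin{proof}[Proof of the lower-bound]
Let $T=\log^{(k)}A$ and suppose that $L_0,\dots,L_k$ is a $T$-chain. Set $z_p=T/r_1(L_p)^2$, so that $z_p\ge2T\ge2$. In the plane, $\Theta(L_{p-1},L_p)>T$ means
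$$r_1(L_p)/r_1(L_{p-1})>e^{z_p-1}.$$
Hence $z_{p-1}>z_pe^{2z_p-2}\ge e^{z_p}$, and
$$z_1\ge\exp^{(k-1)}(2T)\ge2\exp^{(k-1)}(T)=2\log A.$$
On the other hand, $e^{z_1-1}<r_1(L_1)/r_1(L_0)\le8A$. This is impossible for large $A$. Proposition \ref{chain} and Lemma \ref{transfer} give the result.
\end{proof}

\begin{prop}\label{dim3}
Let $n=3$, fix $k\ge1$ and set $\gamma_k=2/(3^k-1)$. For $N\ge A$, with $A$ large enough in terms of $k$,
$$c\left(\frac A{\log A}\right)^{\gamma_k}\le\sup_{f\in\mathcal Q_{3,\epsilon}(A)}\frac1{N^2\lambda_k}\le CA^{\gamma_k}\log A.$$
\end{prop}

\begin{proof}
For the left inequality, apply Proposition \ref{examples} with $k_2=0$, $k_3=k$ and $T=(A/(C_0\log A))^{\gamma_k}$, and then Lemma \ref{transfer}.

For the right inequality, note that $h_2\le b_1$ and that $b_2\ge1/(12A)$ along a chain. Both terms in the definition of $\Theta$ are therefore at most $C_1(\log A)\,h_1^3/b_1$ for some constant $C_1$. Let $\tau=(12A)^{\gamma_k}$ and $T=C_1\tau\log A$. Along a $T$-chain of length $k$, we would have $r_1(L_{p-1})<r_1(L_p)^3/\tau$ and $r_1(L_k)\le1$. This gives
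$$r_1(L_0)<\tau^{-(3^k-1)/2}=\frac1{12A},$$
a contradiction. Proposition \ref{chain} and Lemma \ref{transfer} again apply.
\end{proof}

\section{The number of slow modes in any dimension}\label{sec-count}

In general, one step of a chain can change several radii at once. The next lemma shows that such a mixed step costs at least as much as one of the steps used in Section \ref{sec-ex}. This is where the constant $\kappa_n$ comes from.

\begin{lem}\label{cost}
Let $0<s_1\le t_1\le s_2\le\dots\le s_i\le t_i$, $m_1\ge\dots\ge m_i\ge3$ and $0\le\xi\le2$. If $\sum_{l=1}^im_l(t_l-s_l)\ge(2-\xi)t_i$, then
$$\sum_{l=1}^i\frac{\log(t_l/s_l)}{\log q_{m_l}}\ge1-\xi.$$
\end{lem}

\begin{proof}
The function $\phi_m(\rho)=\log\frac m{m-\rho}\big/\log q_m$ increases from $0$ to $1$ on $[0,2]$. For $m\le m'$, the ratio $\phi_m'/\phi_{m'}'$ is non-decreasing. As the two functions agree at both endpoints, $\phi_m\le\phi_{m'}$.

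Set $g_0=\rho_0=0$, $g_l=g_{l-1}+m_l(t_l-s_l)$ and $\rho_l=\min\{2,g_l/t_l\}$. We claim that
\begin{equation}\label{step}
\phi_{m_l}(\rho_l)\le\phi_{m_l}(\rho_{l-1})+\frac{\log(t_l/s_l)}{\log q_{m_l}}.
\end{equation}
This is obvious if $\rho_{l-1}=2$. Otherwise $g_{l-1}\le\rho_{l-1}s_l$, and
$$m_l-\rho_l\ge\frac{m_lt_l-g_l}{t_l}=\frac{m_ls_l-g_{l-1}}{t_l}\ge(m_l-\rho_{l-1})\frac{s_l}{t_l},$$
which is (\ref{step}). Since $\phi_{m_l}\le\phi_{m_{l-1}}$, the inequalities (\ref{step}) telescope. The sum in the statement is therefore at least
$$\phi_{m_i}(\rho_i)\ge\phi_3(2-\xi)=1-\frac{\log(1+\xi)}{\log3}\ge1-\xi.\qedhere$$
\end{proof}

\begin{prop}\label{length}
If $T$ is large and $A\ge T$, every $T$-chain has length at most $\Phi(A,T)+C$.
\end{prop}

\begin{proof}
Set $x_i(K)=\log(\sqrt T/r_i(K))$. For each $i$, the sequence $x_i(L_p)$ is non-increasing in $p$ and stays between $x_-=\frac14\log T$ and $x_+=3\log A$.

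Consider one step $(K',K)=(L_{p-1},L_p)$. With the notation (\ref{bh}), set
$$s_i=\log\frac{\sqrt T}{h_i},\qquad t_i=\log\frac{\sqrt T}{b_i},\qquad g_i=\sum_{l\le i}m_l(t_l-s_l),\qquad g_0=0.$$
Then $s_1\le t_1\le s_2\le\cdots$ and $[s_i,t_i]\subset[x_i(K),x_i(K')]$. Consequently,
\begin{equation}\label{disjoint}
\begin{array}{c}\mbox{for fixed $i$, the intervals $[s_i,t_i]$ of the different steps}\\
\mbox{lie in $[x_-,x_+]$ and have disjoint interiors.}\end{array}
\end{equation}
Taking logarithms, $\Theta(K',K)>T$ says that either $g_i>2t_i$ for some $1\le i\le n-2$, or
\begin{equation}\label{second}
\log(1+t_{n-1}-s_{n-1})>2s_{n-1}-g_{n-2}.
\end{equation}
Call the step \emph{of the first kind} if $g_i\ge2t_i-\sqrt{t_i}$ for some $1\le i\le n-2$, and \emph{of the second kind} otherwise.

\smallskip
\emph{Contribution of the steps of the first kind.} For each such step, choose an index $i$ as in the definition and call $t=t_i$ the scale of the step. By Lemma \ref{cost},
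$$1\le t^{-1/2}+\sum_{l=1}^{n-2}\frac{\log(t_l/s_l)}{\log q_{m_l}}.$$
Add these inequalities. By (\ref{disjoint}), the number of steps of the first kind is at most
$$\sum_{\rm steps}t^{-1/2}+\kappa_n\log\frac{x_+}{x_-}.$$
If a step has scale $t\in[2^j,2^{j+1})$, its intervals $[s_l,t_l]$, $l\le i$, lie in $[0,2^{j+1}]$. Their total length is at least $g_i/n\ge2^j/n$. By (\ref{disjoint}), there are at most $2n^2$ such steps for each $j\ge0$. So $\sum t^{-1/2}\le C$, and the number of steps of the first kind is at most $\kappa_n\log(\log A/\log T)+C$.

\smallskip
\emph{Contribution of the steps of the second kind.} Such a step satisfies (\ref{second}). It also satisfies $g_{n-2}\le2s_{n-1}-\sqrt{s_{n-1}}$. This is trivial for $n=2$, and for $n\ge3$ it follows from $1\le t_{n-2}\le s_{n-1}$. Hence $t_{n-1}\ge\exp\sqrt{s_{n-1}}$, and so
$$x_{n-1}(K')\ge\exp\sqrt{x_{n-1}(K)}.$$
Let $z=x_{n-1}^{1/4}$, which is at least $4$ when $T$ is large. Then $z(K')\ge e^{z(K)^2/4}\ge e^{z(K)}$, that is, the step changes $\log^*z$ by at least $1$. Since $z$ is monotone along the chain, the number of steps of the second kind is at most
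$$\log^*(x_+^{1/4})-\log^*(x_-^{1/4})\le\log^*A-\log^*T+2.$$
Adding the two contributions proves the proposition.
\end{proof}

In the two proofs below, we use the fact that multiplying a large $T$ by a constant changes $\Phi(A,T)$ by $O(1)$.

\begin{proof}[Proof of the upper-bound in Theorem \ref{main}]
Let $T'=c_1T$, with $c_1$ a small constant. By Proposition \ref{length}, there is an integer $1\le k\le\Phi(A,T)+C$ for which no $T'$-chain of length $k$ exists. Proposition \ref{chain} gives $\nu_k\ge c/T'$. By Lemma \ref{transfer}, if $c_1$ is small enough, either $k\ge N^n$ or $\lambda_k\ge1/(TN^2)$. In both cases, $\mathcal N(f,N,T)<k$.
\end{proof}

\begin{proof}[Proof of the lower-bound in Theorem \ref{main}]
Let $T'=C_2T$, with $C_2$ a large constant. Let $k_2$ and $k_3,\dots,k_n$ be the largest non-negative integers such that
$$\exp^{(k_2)}(4T')\le A^{1/n},\qquad(T')^{q_m^{k_m}}\le A^{1/n}\quad(3\le m\le n),$$
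taking the value $0$ when there is no such integer. Then
$$k_2\ge\log^*A-\log^*T-C,\qquad k_m\ge\frac1{\log q_m}\log\frac{\log A}{\log T}-C\quad(m\ge3),$$
so that $k=\sum k_m\ge\Phi(A,T)-C$. If $k=0$, there is nothing to prove. Otherwise $T'\le A$, and by (\ref{iter}) the product in (\ref{budget}), formed with $T'$, is at least $A^{-1/2}$. Proposition \ref{examples} provides $f\in\mathcal Q_{n,1}(A)$ with $\nu_k\le C/T'$. For $C_2$ large enough, Lemma \ref{transfer} gives $\lambda_k<1/(TN^2)$, that is, $\mathcal N(f,N,T)\ge k$.
\end{proof}

\section{Concluding remarks}

\subsection{Quasi-stationary behavior}
Let $H_t=e^{-t(I-M)}$ and $f\in\mathcal Q_{n,\epsilon}(N)$. By Theorem \ref{main} and the spectral theorem, at time $t=sT_0N^2$ the operator $H_t$ is within $e^{-s}$, in operator norm on $L^2(\pi)$, of an operator of rank at most $\kappa_n\log\log N+\log^*N+C$. In this sense, the chain retains very little information about its initial distribution after a time of order $N^2$, even when its relaxation time is a higher power of $N$. The examples of Section \ref{sec-ex} show that the rank cannot be bounded independently of $N$, even in the plane.

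\subsection{Reflected diffusions}
The grid enters only through Lemma \ref{transfer}. The same proof shows that $\Phi(A,T)+O(1)$ is also the largest possible number of nonzero Neumann eigenvalues below $1/T$ of $-f^{-1}\operatorname{div}(f\nabla\,\cdot)$, for $f\in\mathcal Q_{n,\epsilon}(A)$ and $T_0\le T\le A$. For this upper-bound, (\ref{C1}) is used only to place a ball of radius $1/(4nA)$ inside $\{f\ge\frac12\max f\}$.

\subsection{Individual eigenvalues in higher dimensions}
For $n\ge4$, Theorem \ref{main} determines the counting function up to a bounded error, but not the exact power of $A$ in the worst value of a given $\lambda_k$. We have not computed these powers, nor closed the logarithmic gap in Proposition \ref{dim3}.

\end{document}
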